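# THE COST OF INTERVAL BOUNDS IN ROBUST BAYESIAN ANALYSIS UNDER MARGINAL QUANTILE CONDITIONS

Claude

*Autonomous unpublished manuscript*

Betrò and Guglielmi (1996) enclose the range of a posterior expectation by linear programs built from bounds on each moment function over the $k$ cells of a partition. This paper determines how well such bounds can do in their normal example, where quantiles of the marginal distribution are specified and the posterior probability of a bounded interval is sought. Over all partitions and all sets of quantiles, the smallest certifiable width is asymptotic to $\kappa/\sqrt{2\log k}$, with $\kappa$ explicit. Polynomial bounds of fixed degree $r$ only divide it by $\sqrt{r+1}$. With $m$ equiprobable quantiles, the interval bounds become asymptotically exact at the threshold $k=m^{(1/2+o(1))m}$, whereas $m^5$ cells suffice once suitable redundant conditions are added. A lower bound of order $1/\log k$ is also given for models satisfying a uniform analyticity condition.

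*AMS subject classification.* Primary 62F15; secondary 62F35, 65G40, 90C34.

*Key words.* Bayesian robustness, marginal quantiles, interval analysis, lower bounds, deconvolution.

**1. Introduction.** A claim of Bayesian robustness needs an outer bound on the range of the posterior quantity of interest. Betrò and Guglielmi (1996) obtained such bounds for the generalized moment classes of Betrò *et al.* (1994). They partition the parameter space, replace each function by its interval bounds on the cells, solve a linear program and refine the partition. Their discussant, E. Moreno, asked what recommends this discretization over others, and the rejoinder invited improvements.

Later algorithms for the problem rest on semi-infinite programming (Betrò and Guglielmi, 2000; Betrò, 2009). For a fixed problem, discretization can be fast: see Still (2001) and, for adaptive second order bounds in a related problem over measures, Flinth *et al.* (2023). The familiar limits on certified global optimization in fixed dimension are powers of the inverse tolerance (Du and Kearfott, 1994; Bachoc *et al.*, 2021). None of these results tells us how the cost grows when more conditions are elicited in order to narrow the range.

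We answer this question for Example 1 of Betrò and Guglielmi (1996), with its three marginal quartiles replaced by more quantiles. Certifying a width $\eta$ takes $\exp\{(\kappa^2/2+o(1))\eta^{-2}\}$ cells even with the best choice of quantiles, although the parameter is real and the moment functions are entire. To first order, no adaptive rule improves on a uniform partition. With $m$ equiprobable quantiles the cost of an asymptotically exact bound is roughly $\sqrt{m!}$, and it becomes polynomial if the conditions are recombined before they are bounded.

The closest earlier work is on normal deconvolution, where logarithmic rates are classical (Carroll and Hall, 1988; Zhang, 1990; Fan, 1991). Ignatiadis and Wager (2022) study posterior ranges over confidence bands for the marginal. We borrow oscillating perturbations from that literature, and Hermite moment comparisons from work on normal mixtures (e.g. Wu and Yang, 2020). Recombining equations is the preconditioning familiar in interval analysis (Hansen, 1992). Our problem has no sampling noise, and the algorithm chooses where its errors fall. To our knowledge, the bounds valid for every partition, their exact constants and the factorial threshold are new.

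Section 2 states the results. Section 3 constructs priors that no partition can exclude, and Section 4 derives the lower bounds from them. Sections 5 and 6 give the matching upper bounds, and Section 7 the recombination. Section 8 treats other models.

**2. The problem.** Let $X\sim\mathcal N(\theta,\sigma^2)$ and $\pi_0=\mathcal N(\mu,\tau^2)$. Fix an observation $x$, and let $\mathcal N(\theta_x,s^2)$ be the posterior under $\pi_0$. We use the variables
$$z=(\theta-\theta_x)/s,\qquad T=s(X-x)/\sigma^2 .$$
The observed value is then $T=0$, and under $\pi_0$ the law of $z$ given $T=t$ is $\mathcal N(t,1)$.

Let $p$ and $w$ be the normal densities of $z$ and $T$ under $\pi_0$, and let $\varphi,\Phi$ be the standard normal density and distribution function. With $\lambda=s/\sigma$ and $\lambda_0=(x-\theta_x)/\sigma$,
$$H_t(z)=P(T\le t\mid z)=\Phi(t/\lambda-\lambda z+\lambda_0),\tag{1}$$
$$\partial_tH_t(z)=\frac{w(t)\varphi(z-t)}{p(z)},\qquad \partial_zH_t=-\lambda^2\partial_tH_t.\tag{2}$$
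Up to a constant factor, the likelihood is $l=\varphi/p$.

Fix $0<\epsilon\le1$. For $G\subset\mathbb R$, consider the priors $(1-\epsilon)\pi_0+\epsilon q$ whose marginal distribution function agrees on $G$ with that of $\pi_0$. The probability measure $q$ then ranges over
$$\Gamma_G=\Big\{q:\int H_t\,dq=\alpha_t,\ t\in G\Big\},\qquad \alpha_t=\int_{-\infty}^tw .$$
We write $G_m$ for the $m$ equiprobable quantiles, given by $\alpha_t=i/(m+1)$, $i=1,\dots,m$. The original example has $G=G_3$.

Fix an interval $J=[z_1,z_2]$ with $z_1<z_2$. Its posterior probability is
$$F(q)=\frac{(1-\epsilon)F_0+\epsilon\int_Jl\,dq}{1-\epsilon+\epsilon\int l\,dq},\qquad F_0=\int_J\varphi.\tag{3}$$
The true width is $W(G)=\sup_{\Gamma_G}F-\inf_{\Gamma_G}F$.

Take a partition of $\mathbb R$ into at most $k$ Borel sets. An *enclosure of degree $r$* consists of bounded functions $\underline H_t\le H_t\le\overline H_t$, $t\in G$, which are polynomials of degree at most $r$ on each cell. It defines the relaxed class
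$$\tilde\Gamma=\Big\{q:\int\underline H_t\,dq\le\alpha_t\le\int\overline H_t\,dq,\ t\in G\Big\}\supseteq\Gamma_G.\tag{4}$$
The best certifiable width is
$$W_r(k,G)=\inf\,\sup_{\tilde\Gamma}F-\sup\,\inf_{\tilde\Gamma}F,$$
where the outer extrema run over all such partitions and enclosures. The two ends may thus use different partitions, chosen with full knowledge of the problem.

For $r=0$, the feasible vectors of the linear program (12)–(13) of Betrò and Guglielmi (1996) are, up to scale, the cell masses $(q_j)$ of the measures in (4). Write (3) as $\int\tilde g\tilde l\,dq/\int\tilde l\,dq$ with $\tilde l=1-\epsilon+\epsilon l$, and let $g^*\ge\tilde g$. Their objective is
$$g^*+\sum_j\overline{[\tilde g-g^*]}_j\,\underline{\tilde l}_j\,q_j\Big/\sum_j\overline{\tilde l}_j\,q_j ,$$
which is at least $F(q)$, because the bounds $\overline{[\tilde g-g^*]}_j$ are nonpositive. So our lower bounds apply to that program.

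Our upper bounds for $r=0$ apply to it as well, when exact ranges are used. In the partitions below, $J$ is a union of cells and $\int l\,dq\to1$ uniformly on $\tilde\Gamma$. The objective then exceeds $F(q)$ by at most a constant times the largest oscillation of $l$ on a cell, which is negligible against the width.

Put
$$\kappa=2\pi\epsilon\,\{\varphi(z_1)+\varphi(z_2)\},\qquad L=(r+1)\log k .$$
The model, $x$, $\epsilon$, $J$ and $r$ are fixed throughout.

THEOREM 1. *As $k\to\infty$,*
$$\inf_{G\subset\mathbb R}W_r(k,G)\sim\frac{\kappa}{\sqrt{2L}} .$$
*For each $\delta>0$, a width of at most $(1+\delta)\kappa/\sqrt{2L}$ is attained for large $k$ with $O_\delta(\log k)$ quantiles.*

The lower bound includes $G=\mathbb R$, for which $\Gamma_G=\{\pi_0\}$ and the true width is zero.

THEOREM 2. *If $m,k\to\infty$ with $\log\log m=o(\log\log k)$, then*
$$W_r(k,G_m)\sim\frac{\kappa}{\sqrt{2n^*}},\qquad n^*=\min\Big\{m,\frac{2L}{\log L}\Big\}.\tag{5}$$
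*If $m\to\infty$ and $\log k/(m\log m)\to\rho\in(0,\infty)$, then*
$$\frac{W_r(k,G_m)}{W(G_m)}\to\max\Big\{1,\frac1{\sqrt{2(r+1)\rho}}\Big\}.\tag{6}$$

THEOREM 3. *Let $\delta>0$ and let $m$ be large. There are at most $m^2$ linear combinations of the conditions defining $\Gamma_{G_m}$, not depending on $J$, with the following property. If they are added as conditions and relaxed as in (4), using their exact ranges on a suitable partition into $m^5$ intervals, then the certified width is at most $(1+\delta)W(G_m)$.*

In the proofs, $0<\delta<1/10$ is fixed and is sent to zero at the end. Positive constants $c,C$ may depend on $\delta$ and on the fixed data. They never depend on $k$, $m$, $G$ or the partition.

**3. Priors that no partition can exclude.** We first show that every enclosure leaves some slack in every condition.

LEMMA 1. *If $P$ is a polynomial of degree at most $r$ on each of $k$ Borel sets partitioning $\mathbb R$, then for every real $t$*
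$$\int|H_t-P|\,p\ \ge\ c\,w(t)(1+|t|)^{-r-2}e^{-L}.$$

*Proof.* Suppose that a smooth function $f$ has $|f^{(r+1)}|\ge M$ on an interval $I$. Within one cell, let the set $\{z\in I:|f-P|\le y\}$ have measure $a>0$. It contains $r+2$ points at mutual distances at least $a/(r+2)$. The divided difference of $f-P$ at these points gives $M\le Cya^{-r-1}$.

Summing over the cells, $|f-P|\le y$ on a subset of $I$ of measure at most $Ck(y/M)^{1/(r+1)}$. Choosing $y$ to make this $|I|/2$, we get
$$\int_I|f-P|\ge cM|I|^{r+2}k^{-r-1}.\tag{7}$$

By (1), $\partial_z^{r+1}H_t/\partial_zH_t$ is a polynomial in $z$ of degree $r$, with real zeros and leading coefficient $\pm\lambda^{2r}$. Choose $I\subset[t,t+1]$ of length $c/(1+|t|)$, at distance at least $c$ from these zeros. Since $|p'/p|\le C(1+|t|)$ there, $p$ stays within a constant factor of some value $p_I$ on $I$. By (2) we may take $M=c\,w(t)/p_I$ in (7), which proves the lemma. $\square$

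Next we build a perturbation that moves as much mass as possible across the endpoints of $J$.

Let $S$ be a Fejér mean of the $2\pi$-periodic function equal to $\pi-u$ on $(0,2\pi)$. It is an odd trigonometric polynomial, and $S'\ge-1$ because the Fejér kernel is nonnegative. Take its order so large that $S(u_0)\ge(1-\delta)\pi$ for some $u_0$.

Let $\chi$ be a Schwartz function with $0\le\chi\le1$, with $\chi(z_1),\chi(z_2)\ge1-\delta$, and with Fourier transform supported in $[-1,1]$. A suitable dilation of the squared characteristic function of a smooth, even, compactly supported density will do.

Given $B$ and a sign, choose $\omega\in[B+1,\,B+1+2\pi/(z_2-z_1)]$ and $\vartheta$ such that $\omega z_2+\vartheta\equiv\pm u_0$ and $\omega z_1+\vartheta\equiv\mp u_0$ modulo $2\pi$. Set
$$\psi_B^\pm(z)=(1-2\delta)\,\chi(z)\,S(\omega z+\vartheta)/\omega.\tag{8}$$
Its Fourier transform is a sum of a fixed number of translates of $\hat\chi$, with bounded coefficients. It is supported in $B\le|\xi|\le CB$.

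Write $\|\zeta\|=\sup_z\{|\zeta'(z)|+(1+|z|)|\zeta(z)|\}$.

LEMMA 2. *Consider a sequence of triples $(k,G,B)$ with $B\to\infty$. Suppose that for each sign there is a smooth real $\zeta$ with $\|\zeta\|=o(1/B)$ such that $\psi=\psi_B^\pm-\zeta$ satisfies*
$$\sup_{t\in G}\,(1+|t|)^{r+2}\,|\psi*\varphi(t)|=o(e^{-L}).\tag{9}$$
*Then eventually $W_r(k,G)\ge(1-5\delta)\kappa/B$. If $\psi*\varphi$ vanishes on $G$, the same bound holds for $W(G)$.*

*Proof.* Let $q$ have density
$$p+(p\psi)'=p\,(1+\psi'+\psi p'/p).$$
This integrates to one. Since $S'\ge-1$ and $|p'/p|\le C(1+|z|)$, it is eventually at least $\delta p$. Integration by parts and (2) give
$$\int H_t\,dq-\alpha_t=\lambda^2w(t)\,\psi*\varphi(t).$$
By Lemma 1, both $\int(\overline H_t-H_t)\,dq$ and $\int(H_t-\underline H_t)\,dq$ are at least $c\,w(t)(1+|t|)^{-r-2}e^{-L}$. Hence (9) puts $q$ in $\tilde\Gamma$ for every partition and every enclosure. If $\psi*\varphi=0$ on $G$, then $q\in\Gamma_G$.

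Another integration by parts gives
$$\int_Jl\,dq=F_0+\varphi(z_2)\psi(z_2)-\varphi(z_1)\psi(z_1)-\int_Jl'p\,\psi,\qquad \int l\,dq=1-\int l'p\,\psi .$$
The function $l'p$ is integrable and $S$ has mean zero. By the Riemann–Lebesgue lemma, both integrals of $l'p\,\psi$ are $o(1/B)$. By (3) and (8), eventually
$$\pm(F(q)-F_0)\ge(1-5\delta)\frac{\kappa}{2B}.$$
Adding the bounds for the two signs completes the proof. $\square$

**4. Lower bounds on the width.** We apply Lemma 2 three times.

*Arbitrary quantiles.* The Fourier transform of $\psi_B^\pm*\varphi$ is $\hat\psi_B^\pm(\xi)e^{-\xi^2/2}$. This function and its first $r+2$ derivatives have $L^1$ norm at most $CB^{r+2}e^{-B^2/2}$. So (9) holds for every $G$, with $\zeta=0$ and $B=(1+\delta)\sqrt{2L}$. This proves the lower bound in Theorem 1.

*Equiprobable quantiles.* The set $G_m$ lies in $[-A,A]$ with $A=C\sqrt{\log m}$, and this allows a smaller $B$.

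Let $h_j$ be the orthonormal Hermite functions, which are polynomials times $e^{-z^2/2}$. We use the following standard facts (Szegő, 1975; Indritz, 1961). The $h_j$ are eigenfunctions of the Fourier transform, $|h_j|\le1$, and
$$h_j''=(z^2-2j-1)h_j,\qquad h_j*\varphi(t)=(4\pi)^{-1/4}e^{-t^2/4}\frac{t^j}{\sqrt{2^jj!}}.\tag{10}$$
The recurrences for $h_j'$ and $zh_j$ give $\|h_j\|\le C\sqrt{j+1}$.

Given $n$, put $B=\sqrt{2n}+2$. For $j<n$ and $|z|\ge B-1$ we have $z^2-2j-1\ge\sqrt n$. By the maximum principle, comparison with $\exp\{-n^{1/4}(|z|-B+1)\}$ gives $|h_j(z)|\le e^{-n^{1/4}}$ for $|z|\ge B$. Parseval's identity then yields $|\int\psi_B^\pm h_j|\le Ce^{-n^{1/4}}$.

Let $\zeta_0$ be the orthogonal projection of $\psi_B^\pm$ on the span of $h_0,\dots,h_{n-1}$. We have shown that $\|\zeta_0\|=o(1/B)$. By (10) and the Cauchy–Schwarz inequality, for $|t|\le A$,
$$|(\psi_B^\pm-\zeta_0)*\varphi(t)|\le C\Big(e^{-t^2/2}\sum_{j\ge n}\frac{(t^2/2)^j}{j!}\Big)^{1/2}\le\frac{CA^n}{\sqrt{n!}}.\tag{11}$$

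Take $n=\lceil2(1+\delta)L/\log L\rceil$. The hypothesis of (5) gives $\log A=o(\log L)$, so
$$(1+A)^{n+r+2}/\sqrt{n!}=e^{-(1+\delta+o(1))L}.$$
Lemma 2 applies with $\zeta=\zeta_0$. Letting $\delta\to0$, we obtain
$$W_r(k,G_m)\ge(1-o(1))\,\kappa\big/\sqrt{4L/\log L}.\tag{12}$$

*Removing the residual.* For the other term in $n^*$, take $n=\lceil(1+\delta)m\rceil$. The bound (11) becomes $m^{-(1+\delta)m/2+o(m)}$.

Since $w$ is bounded, consecutive points of $G_m$ are at least $c/m$ apart. The absolute coefficients of the $i$th Lagrange polynomial for these nodes therefore sum to at most
$$\frac{(1+A)^{m-1}}{(c/m)^{m-1}(i-1)!\,(m-i)!}=m^{o(m)} .$$
By (10) and Lagrange interpolation, there is a combination $\zeta_1$ of $h_0,\dots,h_{m-1}$ such that $\zeta_1*\varphi=(\psi_B^\pm-\zeta_0)*\varphi$ on $G_m$. Since $e^{A^2/4}=m^{O(1)}$ and $\sqrt{2^mm!}=m^{m/2+o(m)}$, it satisfies $\|\zeta_1\|\le m^{-\delta m/2+o(m)}$. Lemma 2 with $\zeta=\zeta_0+\zeta_1$ gives
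$$W_r(k,G_m)\ge W(G_m)\ge(1-o(1))\,\kappa/\sqrt{2m}.\tag{13}$$
Together, (12) and (13) are the lower bound in (5).

**5. Uniform partitions.** Take the tails $z<-L$ and $z>L$ as two cells, and use exact ranges on them. Divide $[-L,L]$ into $k-2$ intervals of length at most $d=3L/k$, so that $J$ is a union of cells. On each interval, enclose $H_t$ by its Taylor polynomial of degree $r$ at the midpoint, plus or minus $d^{r+1}\max|\partial_z^{r+1}H_t|$, the maximum being over that interval. For $r=0$, exact ranges can only do better. In this section and the next, $\tilde\Gamma$ refers to this enclosure.

LEMMA 3. *Fix $b>0$ and let $k$ be large. If $t',t''\in G\cap[-b\sqrt L,b\sqrt L]$ and $t''-t'\ge1/L$, then every $q\in\tilde\Gamma$ satisfies*
$$\Big|\int(H_{t''}-H_{t'})\,dq-(\alpha_{t''}-\alpha_{t'})\Big|\le\beta\,(\alpha_{t''}-\alpha_{t'}),\qquad\beta=CL^{2r+2}e^{-L}.$$

*Proof.* Let $t$ be $t'$ or $t''$. For $|z|\le L$ the argument of $\Phi$ in (1) is $O(L)$. Hence $\partial_tH_t(z)$ changes by a bounded factor when $z$ or $t$ moves by at most $1/L$. It follows that
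$$\overline H_t-\underline H_t\le Cd^{r+1}L^r\,\partial_tH_t\le Cd^{r+1}L^{r+1}(H_{t''}-H_{t'})\quad\text{on }[-L,L].$$
On the tails, $\overline H_t-\underline H_t\le e^{-cL^2}$, while $\alpha_{t''}-\alpha_{t'}\ge e^{-CL}$.

By (4), $|\int H_t\,dq-\alpha_t|\le\int(\overline H_t-\underline H_t)\,dq$. So $Y=\int(H_{t''}-H_{t'})\,dq$ and $Y_0=\alpha_{t''}-\alpha_{t'}$ satisfy
$$|Y-Y_0|\le CL^{2r+2}e^{-L}(Y+Y_0),$$
and the claim follows. $\square$

We now prove the upper bound in Theorem 1. Put $\Delta=e^{-2/\delta}/(4\sqrt L)$, and let $A$ be the least multiple of $\Delta$ exceeding $4\sqrt{L/\delta}$. Let $G$ consist of the multiples of $\Delta$ in $[-A,A]$, so that it has $O(L)$ points. For $q\in\tilde\Gamma$ define
$$R(t)=\int\frac{\varphi(z-t)}{p(z)}\,q(dz).$$
By (2), $wR$ is the density of $T$ under $q$. The function $R$ is entire, and $|R(t+iy)|\le e^{y^2/2}R(t)$ for real $t,y$.

*The function $R$ is close to one.* By Lemma 3, each interval between consecutive points of $G$ contains a point where $|R-1|\le\beta$. For each $t_*$, the function $R(t)e^{(t-t_*)^2/2}$ is convex. Using such points on both sides of $t_*$, we get
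$$R\le2\quad\text{on }[-A+1,A-1].\tag{14}$$

Let $|t|\le A/2$ and $n=\lfloor\delta L\rfloor$. Choose $n$ points $v_i$ with $|R(v_i)-1|\le\beta$, from the interval containing $t$ and from every second interval to its right. They lie within $2n\Delta$ of $t$, and $|v_i-v_j|\ge|i-j|\Delta$. The absolute values at $t$ of their Lagrange polynomials thus sum to at most
$$(4n)^{n-1}/(n-1)!\le e^{3n}.$$
By (14) and Cauchy's estimate with radius $\sqrt n$, we have $|R^{(n)}|/n!\le2(e/n)^{n/2}$ within $2n\Delta$ of $t$. Interpolation with remainder gives, for large $k$,
$$|R(t)-1|\le e^{3n}\beta+2\,(2\Delta\sqrt{en})^n\le e^{-(1-4\delta)L},\qquad|t|\le A/2.\tag{15}$$

*Deconvolution.* Let $\nu$ be the restriction of $q(dz)/p(z)$ to $[-A+1,A-1]$. By (14) its mass is at most $CA$. For $|t|\le A/2$ and $z>A-1$,
$$\varphi(z-t)\le\varphi(z-A+1)\,e^{-(A/2-1)^2/2},$$
and similarly on the left. Hence (14) and (15) give $|\nu*\varphi-1|\le2e^{-(1-4\delta)L}$ on $[-A/2,A/2]$. Moreover $|\nu*\varphi-1|\le CA$ everywhere.

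Let $\varphi_v$ be the $\mathcal N(0,v)$ density, with $v=1+1/\delta$. Then $\varphi_v(z)e^{i\omega z}=y_\omega*\varphi(z)$, where
$$y_\omega(t)=e^{-v\omega^2/2}\varphi_{v-1}(t-iv\omega),\qquad|y_\omega(t)|=e^{(1+\delta)\omega^2/2}\varphi_{1/\delta}(t).$$
The density $\varphi_{1/\delta}$ has mass at most $2e^{-2L}$ outside $[-A/2,A/2]$. Therefore, if $\omega^2\le2(1-6\delta)L$,
$$\Big|\int\varphi_v(z)e^{i\omega z}\,(\nu(dz)-dz)\Big|=\Big|\int y_\omega\,(\nu*\varphi-1)\Big|\le Ce^{-\delta L}.\tag{16}$$
For every $\omega$ the left side is at most $CA$.

*Bounding the indicator.* Put $B=\sqrt{2(1-7\delta)L}$. Selberg's functions (see Vaaler, 1985) are continuous integrable functions $M_-\le I_J\le M_+$, with Fourier transforms supported in $[-B,B]$, such that
$$M_+(z)-M_-(z)=\sum_{j=1}^2\Big(\frac{\sin(B(z-z_j)/2)}{B(z-z_j)/2}\Big)^2.$$
In particular, $\epsilon\int(M_+-M_-)\varphi\sim\kappa/B$.

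The Fourier transform of $M_\pm\varphi/\varphi_v$ is a fixed Gaussian convolved with a uniformly bounded function supported in $[-B,B]$. Its $L^1$ norm is $O(B)$, and the part with $\omega^2>2(1-6\delta)L$ contributes $O(e^{-cL})$. Integrating (16) against it gives
$$\int M_\pm\varphi\,d\nu=\int M_\pm\varphi+O(e^{-cL}).$$
Thus $\int_Jl\,dq=\int_J\varphi\,d\nu$ lies between $\int M_-\varphi$ and $\int M_+\varphi$, up to $O(e^{-cL})$. Also $\int l\,dq=R(0)=1+O(e^{-cL})$. By (3), $W_r(k,G)\le(1+o(1))\kappa/B$. Since $\delta$ is arbitrary, Theorem 1 is proved.

**6. Equiprobable quantiles.** Let $e_j$ be the Hermite polynomials orthonormal for $\varphi$, so that
$$e^{tz-t^2/2}=\sum_je_j(z)\,t^j/\sqrt{j!}.$$
We need two classical facts.

First, a polynomial $P$ of degree at most $n$ satisfies $\|P\|_{L^4(\varphi)}\le3^{n/2}\|P\|_{L^2(\varphi)}$ (Janson, 1997, Chapter 5). By Hölder's inequality,
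$$\|P\|_{L^2(\varphi)}\le3^n\|P\|_{L^1(\varphi)}.\tag{17}$$

Second, for every real $a$ and every $N\ge1$, the Markov–Stieltjes construction (Freud, 1971, Section I.5) gives polynomials $P_a^\pm$ of degree at most $2N$ with
$$P_a^-\le I_{(-\infty,a)}\le I_{(-\infty,a]}\le P_a^+,\qquad\int(P_a^+-P_a^-)\varphi=\Big(\sum_{j=0}^Ne_j(a)^2\Big)^{-1}\sim\frac{\pi\varphi(a)}{\sqrt N}.\tag{18}$$
The asymptotic relation follows from the Hardy–Littlewood Tauberian theorem and Mehler's formula
$$\sum_je_j(a)^2y^j=(1-y^2)^{-1/2}\exp\{a^2y/(1+y)\}.$$
Note that $\int|P_a^\pm|\varphi\le2$.

LEMMA 4. *Let $n\le(1-\delta)m$ be large, and put $N=\lfloor(1-\delta)n/2\rfloor$. There are points $u_0<\dots<u_n$ of $G_m$, in a fixed bounded interval and at least $c/n$ apart, with the following property. For each polynomial $P$ of degree at most $2N$ with $\int|P|\varphi\le2$, there is a function*
$$f_P=\sum_{i=1}^ny_i(H_{u_i}-H_{u_{i-1}})$$
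*such that*
$$\sup_z|Pl-f_P|\le n^{-cn},\qquad\sum_i|y_i|\le n^{-cn}\sqrt{n!}.$$

*Proof.* At least $n+1$ points of $G_m$ have $\delta/3\le\alpha_t\le1-\delta/3$. Choose $n+1$ of them with equally spaced indices, using the largest possible step. They are at least $c/n$ apart. Put $I_i=[u_{i-1},u_i]$.

A real polynomial $Q$ with $\int_{I_j}Qw=0$ has a zero inside $I_j$. Hence these $n$ integrals determine a polynomial of degree less than $n$. Let $Q_1,\dots,Q_n$ be the dual basis, so that $\int_{I_j}Q_iw$ is one for $j=i$ and zero otherwise. Then
$$Q_i(t)=b_i\prod_{j\ne i}(t-\xi_{ij}),\qquad\xi_{ij}\text{ inside }I_j.$$
This polynomial has constant sign on $I_i$. On the middle third of $I_i$ we have $|t-\xi_{ij}|\ge c|i-j|/n$, so
$$1\ge|b_i|\,(c/n)^n(i-1)!\,(n-i)!\ge|b_i|\,C^{-n}.$$
All coefficients of $Q_i$ are therefore at most $C^n$ in absolute value.

For fixed $z$ consider
$$R_z(t)=\frac{\varphi(z-t)}{p(z)}=\sum_j\frac{l(z)e_j(z)}{\sqrt{j!}}\,t^j .$$
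By (1) and (2), $R_z(t)\le C/w(t)$ for real $t$. Hence $|R_z(t)|\le Ce^{C|t|^2}$ for complex $t$, uniformly in $z$. By Cauchy's estimate, the $j$th Taylor coefficient is at most $C^{j+1}/\sqrt{j!}$ in absolute value. So the Taylor polynomial of degree $n-1$ differs from $R_z$ by at most $C^n/\sqrt{n!}$ on $[u_0,u_n]$.

Expand that polynomial in the basis $Q_i$, and use $\int_{I_i}R_zw=H_{u_i}(z)-H_{u_{i-1}}(z)$. If $Q_{ij}$ is the coefficient of $t^j$ in $Q_i$, then for $j<n$, uniformly in $z$,
$$l\,e_j=\sqrt{j!}\,\sum_iQ_{ij}(H_{u_i}-H_{u_{i-1}})+O\big(C^n\sqrt{j!/n!}\big).$$
By (17), the coefficients of $P$ in the basis $e_j$ are at most $2\cdot3^n$ in absolute value. The lemma follows, because $2N\le(1-\delta)n$ implies $C^n\sqrt{(2N)!/n!}\le n^{-cn}$. $\square$

To finish the proof of Theorem 2, take $n=\lfloor(1-\delta)n^*\rfloor$. Then $\sqrt{n!}\le e^{(1-\delta)L}\le1/\beta$ and $c/n\ge1/L$. Lemmas 3 and 4 give, uniformly over $q\in\tilde\Gamma$ and the polynomials of Lemma 4,
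$$\int Pl\,dq=\int P\varphi+O(n^{-cn}).$$
Apply this to $1$, $P_{z_1}^\pm$ and $P_{z_2}^\pm$, and note that
$$P_{z_2}^--P_{z_1}^+\le I_J\le P_{z_2}^+-P_{z_1}^-.\tag{19}$$
By (3) and (18),
$$W_r(k,G_m)\le(1+o(1))\frac{\kappa}{2\sqrt N}=\frac{1+o(1)}{1-\delta}\,\frac{\kappa}{\sqrt{2n^*}}.$$
This proves (5). Taking $k$ so large that $n^*=m$ shows that the bound for $W(G_m)$ in (13) is asymptotically exact. Finally, if $\log k\sim\rho\,m\log m$, then $2L/\log L\sim2(r+1)\rho m$, and (6) follows.

**7. Recombining the conditions.** We prove Theorem 3. Apply Lemma 4 with $n=\lfloor(1-\delta)m\rfloor$ to the products $e_ie_j$, $0\le i,j\le N$, and call the resulting functions $f_{ij}$. The conditions
$$\int f_{ij}\,dq=\int f_{ij}\,d\pi_0\tag{20}$$
are linear combinations of those defining $\Gamma_{G_m}$, and they do not involve $J$.

Take the two tails $|z|>m$ as cells. Divide $[-m,m]$ into $m^5-2$ intervals of length at most $3m^{-4}$, so that $J$ is a union of cells.

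Put $V=\sqrt l\,(e_0,\dots,e_N)^\top$. Since $e_j'=\sqrt j\,e_{j-1}$ and $l'/l$ is linear, $|V'|\le Cm|V|$ on $[-m,m]$. For $|z|\le m$, the oscillation of $V_iV_j$ on the cell containing $z$ is thus at most $Cm^{-3}|V(z)|^2$. On the tails $|V|^2\le e^{-cm^2}$, because $l$ is Gaussian and $|e_j(z)|\le(|z|+\sqrt j)^j$.

Let $q$ satisfy the relaxation of (20) by exact ranges, and put $\Sigma=\int VV^\top dq$. Under $\pi_0$ this matrix is the identity $\mathrm{Id}$. Since $f_{ij}$ is uniformly within $n^{-cn}$ of $V_iV_j$,
$$|(\Sigma-\mathrm{Id})_{ij}|\le Cm^{-3}\operatorname{tr}\Sigma+O(n^{-cn}).$$
Summing over the diagonal gives $\operatorname{tr}\Sigma=O(m)$. The entries of $\Sigma-\mathrm{Id}$ are then $O(m^{-2})$, and its operator norm is $O(1/m)$.

A nonnegative polynomial $P$ of degree at most $2N$ is a sum of squares of polynomials of degree at most $N$. Hence
$$\int Pl\,dq=(1+O(1/m))\int P\varphi .$$
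This applies to $1$, $P_a^+$ and $1-P_a^-$. By (18) and (19), the certified width is at most $(1+o(1))\kappa/(2\sqrt N)$. By (13), this is at most $(1+o(1))W(G_m)/(1-\delta)$. Since $\delta$ is arbitrary, Theorem 3 follows.

**8. Other models.** A logarithmic lower bound does not require normality. Consider a real parameter $\theta$, a bounded likelihood $l$ and a Borel set $J$. Suppose that, after an affine change of parameter, the following conditions hold.

C1: $I=[-1,1]$ lies in the parameter space, $J\cap I=[0,1]$, $l$ is continuously differentiable on $I$, and $l(0)>0$.

C2: the prior $\pi_0$ has a density at least $c_0>0$ on $I$.

C3: $\mathcal H$ is a family of bounded Borel functions whose restrictions to $I$ extend holomorphically to a fixed complex neighbourhood $D$ of $I$. For a fixed $M$, each $H\in\mathcal H$ satisfies $\sup_D|H-H(0)|\le M(\max_IH-\min_IH)$.

THEOREM 4. *Under C1–C3 there is $c>0$ with the following property. Take any set of upper and lower bounds on integrals of functions in $\mathcal H$, all satisfied by $\pi_0$. Relax them by piecewise constant enclosures on any partition into $k\ge2$ Borel sets. Then the relaxed class contains two priors whose posterior probabilities of $J$ differ by at least $c/\log k$.*

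*Proof.* For odd $n$, let $v_n(\theta)=\sin((n+1)\arccos\theta)$ on $I$, and let it be zero elsewhere. This is $\sqrt{1-\theta^2}$ times a Chebyshev polynomial of the second kind, so it is orthogonal to all polynomials of degree less than $n$. The measures
$$\pi_\pm=\pi_0\pm\tfrac12c_0v_n\,d\theta$$
are priors with density at least $c_0/2$ on $I$.

If $H\in\mathcal H$ is constant on $I$, its integral is unchanged. Otherwise, normalize it so that $H(0)=0$ and its oscillation on $I$ is one. By C3, $H''$ is uniformly bounded on $I$, so $|H'|\ge c$ on a subinterval of length $c$. By (7), each enclosure of $H$ leaves slack at least $c/k$ on both sides under $\pi_\pm$.

On the other hand, C3 and Bernstein's theorem show that $H$ is within $Ce^{-cn}$, on $I$, of a polynomial of degree less than $n$. Hence $|\int Hv_n|\le Ce^{-cn}$. Both priors therefore belong to the relaxed class if $n$ is the least odd integer above $C\log k$, with $C$ large.

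With $u=\arccos\theta$,
$$\int_\theta^1v_n=\frac12\Big(\frac{\sin nu}{n}-\frac{\sin(n+2)u}{n+2}\Big).$$
Integration by parts and the Riemann–Lebesgue lemma give $|\int_Jlv_n|\sim l(0)/n$ and $\int lv_n=o(1/n)$. The two posterior probabilities thus differ by at least $c/n$. $\square$

EXAMPLE. In the reliability model of Betrò and Guglielmi (1996, Example 2), a condition on the first failure time has the moment function $b^a(b+e^{u\theta})^{-a}$. Here $\theta\in(0,1)$ is the shape parameter, $a,b>0$ are fixed, and $u$ is the logarithm of the rescaled time.

For $u$ in a bounded set, these functions are holomorphic in a common neighbourhood of $[0,1]$. Their derivatives are $O(|u|)$ there, and at least $c|u|$ in absolute value on $[0,1]$, so C3 holds. Theorem 4 therefore applies to the posterior probability that the shape parameter is at least a given value in $(0,1)$, provided the class contains a fixed prior with density bounded below near that value. The bound is the same however many such times are elicited.

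**9. Conclusions.** In the normal example, the choice of partition cannot overcome the loss caused by bounding each quantile condition separately. For the values $\epsilon=0.2$ and $z_2=-z_1=1.96$ of the original example, the leading term in Theorem 1 with $r=0$ is about $0.104/\sqrt{\log k}$. It falls to $0.01$ only near $k=10^{47}$. This figure illustrates the asymptotic formula and is not a bound for finite $k$.

Our results are compatible with the good performance reported for three quartiles, since they concern what happens as more quantiles are specified. The exact constants are proved only for the normal model, for exactly specified quantiles and for enclosures of fixed degree. Within that setting, Theorem 3 shows that the same linear program needs only polynomially many cells once the conditions are recombined. We have not tried to optimize the exponent 5.
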